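# Polynomial-Time Policy Learning for Nonlinear Welfare: The Price of an Intermediate Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Wu and Zhang (2026) write nonlinear welfare as an expected utility that depends on finitely many intermediate parameters. We ask which welfare criteria can be learned in polynomial time, and find that this requirement leads back to their functional form. For monotone policies in two covariates, a criterion with $p$ intermediate parameters can be learned with regret $O(N^{-1/2}\log N)$ in time $N^{O(p)}$. Conversely, under the nonuniform exponential time hypothesis, regret $N^{-\gamma}$ requires time $N^{\Omega(\gamma r)}$ for every criterion whose Hessian has rank $r$ at some regular outcome distribution. As a result, a rank-dependent or U-statistic criterion admits polynomially small regret in polynomial time if and only if it has finitely many intermediate parameters. A local converse holds for all smooth criteria. For the exact Gini coefficient, we determine the tradeoff between time and regret under the gap version of the hypothesis. The best polynomial-time regret is of order $(\log N)^{-5}$, although $N^{-1/2}\log N$ is attainable without a time limit.

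**Keywords:** Policy Learning; Nonlinear Welfare; Intermediate Parameters; Gini Coefficient; Statistical–Computational Gap

## 1 Introduction

A policymaker has data on covariates $X$, a binary treatment $T$ and an outcome $Y=Y^*(T)$, and must choose a rule $\pi$ for assigning treatment. Under the linear criterion $W(\pi)=\mathbb E[Y^*(\pi(X))]$, each group contributes to welfare separately. Distributional criteria lack this property. An example is the negative Gini coefficient,
$$W(\pi)=\frac{\int S_\pi(y)^2\,dy}{\int S_\pi(y)\,dy}-1,\qquad S_\pi(y)=P\{Y^*(\pi(X))>y\},\quad y\ge0. \tag{1.1}$$

Ai, Wu and Zhang (2026), henceforth AWZ, study criteria of the form
$$W(\pi)=\mathbb E\big[U(Y^*(\pi(X)),X,\beta^*(\pi))\big], \tag{1.2}$$
where $\beta^*(\pi)\in\mathbb R^p$ collects intermediate parameters such as means and quantiles. Their version of the Gini coefficient uses $M$ quantiles. Their guarantees concern a global maximizer of estimated welfare. In their application, which uses monotone rules in two covariates, they seek one by a multi-start search, and they identify this optimization as a remaining difficulty.

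The form (1.2) looks like a modeling convenience. We ask whether computation forces it. Is there a welfare criterion outside (1.2) that can be learned at a polynomial rate in polynomial time? And within (1.2), what does each intermediate parameter cost?

For the monotone class of AWZ we obtain three answers. The lower bounds are conditional on the complexity hypotheses in Assumptions 4.1 and 5.1.

1. Finitely many parameters suffice. With $p$ of them, regret $O(N^{-1/2}\log N)$ is attainable in time $N^{O(p)}$ (Theorem 3.1).
2. They are also necessary. For any criterion, the exponent of the running time grows at least linearly with the rank of the Hessian (Theorem 4.1). This gives an exact characterization for rank-dependent and U-statistic criteria (Theorem 4.2) and a local converse for all smooth criteria (Theorem 4.3). The $M$-quantile Gini criterion takes time $N^{\Theta(M)}$.
3. For the exact Gini coefficient with $d$ covariates, the best polynomial-time regret is of order $(\log N)^{-3-2/(d-1)}$ (Corollary 5.1).

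All hard instances are randomized experiments with uniform covariates, a known propensity score, and outcome densities bounded above and below.

*Related Literature.* Regret bounds for linear welfare go back to Manski (2004) and include Kitagawa and Tetenov (2018), Athey and Wager (2021) and Mbakop and Tabord-Meehan (2021). Nonlinear criteria are treated by Wang et al. (2018), Kitagawa and Tetenov (2021), Fan, Qi and Xu (2025), Terschuur (2025) and AWZ. These bounds place no limit on running time. Linear welfare can be maximized over monotone rules by linear programming (Kitagawa, Sakaguchi and Tetenov, 2021) or by a minimum cut (Picard, 1976). The hardness found here is therefore due to nonlinearity.

Our first algorithm applies known ideas for optimizing functions of a few linear forms (Papadimitriou and Yannakakis, 2000; Nikolova, 2010; Mittal and Schulz, 2013), and its statistical rate is the usual entropy bound for monotone sets. Jeantet and Spanjaard (2008) show that optimizing rank-dependent utility in sequential decision problems is NP-hard. The closest technical work shows that maximizing a low-rank convex quadratic over binary vectors is hard in the rank (Das et al., 2026; Dewasurendra and Jayawardhana, 2026; see also Froese et al., 2026). Lemma A.2 is a version of that fact with small integer coefficients, and we do not claim it as new. Our contributions are the lower bound for every fixed welfare criterion, the resulting characterization of (1.2), and the matching bounds for the Gini coefficient.

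Section 2 sets up the model. Section 3 gives the learning procedure, Section 4 the converse, and Section 5 the Gini tradeoff. Section 6 concludes. Proofs are in the Appendix.

## 2 Model

We observe $N$ independent copies of $(Y,X,T)$, with $X\in[0,1]^d$ and $d\ge2$ fixed.

**Assumption 2.1.** $(Y^*(0),Y^*(1))\perp T\mid X$. The propensity score $e^*$ lies in $[\kappa,1-\kappa]$ for some $\kappa>0$. The density of $X$ is at most $A_X$, where $A_X\ge1$.

Let $\Pi_d$ be the class of policies $\pi:[0,1]^d\to\{0,1\}$ that are non-increasing in each coordinate. Up to null sets, $\Pi_2$ is the class in Example 2.1 of AWZ. The regret of $\hat\pi$ is $\sup_{\pi\in\Pi_d}W(\pi)-\mathbb E[W(\hat\pi)]$. Put
$$\rho_N=N^{-1/2}\log N\ \text{ if } d=2,\qquad \rho_N=N^{-1/d}\ \text{ if } d\ge3.$$

**Definition 2.1.** A criterion *has $p$ intermediate parameters* on a set of data distributions if there are a compact box $B\subset\mathbb R^p$, a constant $L$, and functions $U_0,\dots,U_p$ bounded by $L$ with the following property. Write $\Psi_j(\beta;\pi)=\mathbb E[U_j(Y^*(\pi(X)),X,\beta)]$. For every distribution in the set and every $\pi$, there is $\beta^*=\beta^*(\pi)\in B$ such that, for all $\beta\in B$:

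(i) $\Psi_0(\beta^*;\pi)=W(\pi)$, and $\Psi_j(\beta^*;\pi)=0$ for $j\ge1$;

(ii) $|\Psi_j(\beta;\pi)-\Psi_j(\beta^*;\pi)|\le L\|\beta-\beta^*\|$ for $j\ge0$;

(iii) $\|\beta-\beta^*\|\le L\max_{j\ge1}|\Psi_j(\beta;\pi)|$.

The model of AWZ has $U_0=U$ and $U_j=\mathcal L_j'(y-\beta_j)$ for convex losses $\mathcal L_j$. Their Assumptions 5.2 and 5.3 give (i)–(iii) near $\beta^*$. If $\beta^*(\pi)$ stays in a bounded set, truncation and the monotonicity of $\mathcal L_j'$ extend these conditions to a box. Definition 2.1 also allows other moment conditions.

Let $\mathcal D$ be the set of densities on $[0,1]$ with values in $[1/2,2]$. Let $\mathcal P_d$ be the set of distributions satisfying Assumption 2.1 with $e^*=1/2$ and with every conditional density of $Y^*(t)$ given $X$ in $\mathcal D$. In Sections 4 and 5, $W(\pi)=\mathcal W(f_\pi)$, where $\mathcal W:\mathcal D\to\mathbb R$ and $f_\pi$ is the outcome density under $\pi$. This definition also covers randomized policies.

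A *learner* is a randomized program, possibly depending on $N$, that reads binary digits of the data and outputs a program for assigning treatment. It *runs in time $\tau$* if its length, its training time and the time of each assignment are at most $\tau$. It is *proper* if its output lies in $\Pi_d$. An improper learner may output a randomized rule of any shape.

**Definition 2.2.** For $b\ge1$ and $0<\gamma\le1$, a *$(b,\gamma)$-learner* runs in time $O(N^b)$ and has regret $O(N^{-\gamma})$ uniformly over $\mathcal P_d$. A criterion is *tractable* if it has a proper $(b,\gamma)$-learner for some $b$ and $\gamma$.

## 3 A Polynomial-Time Learning Procedure

Instead of solving for $\beta^*(\pi)$ policy by policy, we penalize the moment conditions. Define
$$J(\beta,\pi)=\Psi_0(\beta;\pi)-L^2\max_{j\ge1}|\Psi_j(\beta;\pi)|.$$
Definition 2.1 gives
$$W(\pi)-(L+L^3)\|\beta-\beta^*(\pi)\|\le J(\beta,\pi)\le W(\pi). \tag{3.1}$$

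Let $\mu^*_{jt}(x;\beta)=\mathbb E[U_j(Y,X,\beta)\mid X=x,T=t]$. Take estimates $\hat e\in[\kappa,1-\kappa]$ and $\hat\mu_{jt}\in[-L,L]$ from an independent auxiliary sample, and put $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$. We use the doubly robust scores
$$\Gamma_{ijt}(\beta)=\hat\mu_{jt}(X_i;\beta)+\frac{1\{T_i=t\}}{\hat e_t(X_i)}\{U_j(Y_i,X_i,\beta)-\hat\mu_{jt}(X_i;\beta)\},$$
and set $\hat\Psi_j(\beta;\pi)=N^{-1}\sum_i\Gamma_{ij\pi(X_i)}(\beta)$.

Let $d=2$, and let $m$ be the largest power of two not exceeding $\sqrt N$. A monotone policy on the $m\times m$ grid is a sequence of column heights $h_1\ge\dots\ge h_m$. Let $B_N\subset B$ be a dyadic grid with mesh of order $N^{-1/2}$.

For each $\beta\in B_N$, let $v_k(h)$ be the contribution of column $k$, at height $h$, to $(\hat\Psi_0,\dots,\hat\Psi_p)$. Round its entries to multiples of $1/N$. Then compute
$$\mathcal S_0(h)=\{0\},\qquad \mathcal S_k(h)=v_k(h)+\bigcup_{h'\ge h}\mathcal S_{k-1}(h'). \tag{3.2}$$
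Over all $\beta$, $h$ and $v\in\mathcal S_m(h)$, maximize $v_0-L^2\max_{j\ge1}|v_j|$. Recover the corresponding policy $\hat\pi$ by backtracking.

**Theorem 3.1.** *Let $d=2$. Suppose Assumption 2.1 holds and $W$ has $p$ intermediate parameters. The procedure uses $O(N^{p/2+1})$ score evaluations and $O(N^{2p+3})$ further steps. Its regret is at most*
$$C\frac{\log N}{\sqrt N}+C\,\mathbb E\Big[\|\hat e-e^*\|_{P,2}\max_{j,t,\,\beta\in B_N}\|\hat\mu_{jt}(\cdot;\beta)-\mu^*_{jt}(\cdot;\beta)\|_{P,2}\Big].$$
*If $e^*$ is known, one may take $\hat e=e^*$ and $\hat\mu_{jt}=0$, and the second term vanishes.*

**Remark 3.1.** If $W(\pi)=\max_\beta\Psi_0(\beta;\pi)$, then (3.1) holds without the penalty. For each $\beta$ the problem is then linear, and a minimum cut replaces (3.2). The same proof applies in every dimension, with first term $C\rho_N$. This covers the inverse coefficient of variation in the application of AWZ, which is an increasing function of
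$$(\mathbb EY)^2/\mathbb EY^2=\max_\beta\mathbb E[2\beta Y-\beta^2Y^2].$$
That criterion can thus be optimized globally by a one-dimensional search over linear problems.

## 4 Necessity of Finitely Many Intermediate Parameters

**Assumption 4.1.** For some $\delta>0$, no circuits of size $O(2^{\delta n})$ decide 3-colorability of graphs with at most $n$ vertices and edges in total.

This is the nonuniform exponential time hypothesis, in the form given by the sparsification lemma of Impagliazzo, Paturi and Zane (2001). Using the nonuniform version lets us avoid computability conditions on $\mathcal W$.

**Definition 4.1.** A *slice* is a family $f_\theta=f_0+\sum_{j=1}^k\theta_j\psi_j$, with $f_0$ and the $\psi_j$ Lipschitz, such that $f_\theta\in\mathcal D$ and $w(\theta)=\mathcal W(f_\theta)$ is $C^3$ near $\theta=0$. Let $r_+$ and $r_-$ be the suprema, over slices, of the numbers of positive and negative eigenvalues of $\nabla^2w(0)$. The *curvature index* of $\mathcal W$ is $r=\max(r_+,r_-)$.

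**Remark 4.1.** A criterion with $p$ intermediate parameters on $\mathcal P_d$ has $r\le p$. To see this, give both arms the density $f_\theta$, independently of $X$. The $p$ moment conditions, evaluated at the value of $\beta^*$ for $\theta=0$, are linear equations in $\theta$. On their solution space $\beta^*$ is constant by (iii), so $w$ is affine. The Hessian form therefore vanishes on a subspace of codimension at most $p$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds, and fix $d\ge2$ and an integer $s\ge1$. There is a constant $C=C(d,s,\delta)$ such that, for every $\mathcal W:\mathcal D\to\mathbb R$:*

*(i) if $\mathcal W$ has a proper $(b,\gamma)$-learner, then $r\le Cb/\gamma$;*

*(ii) if $\mathcal W$ has any $(b,\gamma)$-learner, then $r_+\le Cb/\gamma$.*

*Both statements remain true if the regret bound is required only when $X$ is uniform and the $x$-derivatives of the conditional densities, of orders $1$ to $s$, are bounded by one.*

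Smoothness in the covariates, as in Assumptions 5.1 and 5.4 of AWZ, therefore does not remove the cost. We now turn the bound into a characterization for two standard families:

- **Rank-dependent criteria.** $\mathcal W(f)$ is $\int F^{-1}(\alpha)\,\nu(d\alpha)$, or this integral divided by the mean. Here $F$ is the distribution function of $f$, and $\nu$ is a finite signed measure on $(0,1)$.
- **U-statistic criteria.** $\mathcal W(f)=\mathbb E[h(Y_1,\dots,Y_l)]$, where $h$ is symmetric and Lipschitz and the $Y_i$ are independent with density $f$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $d=2$. For a rank-dependent or U-statistic criterion, the following are equivalent:*

*(a) it is tractable;*

*(b) its curvature index is finite;*

*(c) it has finitely many intermediate parameters on $\mathcal P_2$;*

*(d) in the rank-dependent case, $\nu$ consists of finitely many atoms and a density with finitely many constant pieces; in the U-statistic case, $\mathcal W$ is a polynomial in finitely many means $\int g_jf$, with each $g_j$ Lipschitz.*

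*In the rank-dependent case, let $k$ be the number of points at which $\nu$ has an atom or its density jumps. The infimum of the time exponents $b\ge1$ at which a proper learner attains regret $O(\rho_N)$ is of order $k+1$.*

Every criterion in these families is Lipschitz on $\mathcal D$ for the uniform distance between distribution functions. By (D.1) below, exhaustive search learns each of them with regret $O(\rho_N)$. The obstacle in Theorem 4.2 is thus purely computational.

**Example 4.1 (Gini with $M$ quantiles).** The Gini criterion of AWZ is $1-2M^{-1}\sum_{j\le M}\alpha_jF^{-1}(\alpha_j)/\mathbb EY$, with $\alpha_j=j/(M+1)$. Here $k=M$, so regret $O(\rho_N)$ takes time $N^{\Theta(M)}$. The same holds for their spectral risk measure with $M$ nonzero weights. Appendix C shows that $r_+\ge M$ in both cases, so improper learners face the same cost.

For general criteria there is a local converse. Let $\mathcal O$ be the set of Lipschitz densities with $1/2<f<2$, with the Lipschitz norm. Call $\mathcal W$ *smooth* if it has a Fréchet derivative $D\mathcal W(f)\psi=\int\varphi_f\psi$ on $\mathcal O$ and $f\mapsto\varphi_f$ is a $C^2$ map into the bounded functions.

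**Theorem 4.3.** *Suppose Assumption 4.1 holds and a smooth criterion has a proper $(b,\gamma)$-learner. Then every $f_0$ in a dense open subset of $\mathcal O$ has a neighborhood with the following property. For experiments whose conditional densities lie in that neighborhood, the criterion has at most $2Cb/\gamma$ intermediate parameters, with $C$ as in Theorem 4.1.*

Necessity holds in every dimension. Sufficiency does not: with four covariates, a local preference for lotteries is a second obstacle.

**Proposition 4.1.** *Suppose Assumption 4.1 holds and $d\ge4$. If some slice and some direction $v$ satisfy $\nabla w(0)\ne0$, $\nabla w(0)^\top v=0$ and $v^\top\nabla^2w(0)v<0$, then $\mathcal W$ is not tractable.*

**Example 4.2 (The 90/50 ratio).** The criterion $-F^{-1}(0.9)/F^{-1}(0.5)$ has two intermediate parameters and satisfies this condition (Appendix C). It is tractable with two covariates and intractable with four.

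## 5 Application to the Gini Coefficient

The exact Gini coefficient is rank-dependent with $\nu(d\alpha)=(1-2\alpha)\,d\alpha$, after division by the mean. It is therefore intractable. To find the regret that can be achieved, we need a hypothesis about approximation.

**Assumption 5.1.** For some $\delta>0$ and $D<\infty$, no circuits of size $O(2^{\delta n})$ approximate within $\delta n$ the maximum cut of graphs with $n$ vertices and degree at most $D$.

This follows from the nonuniform gap exponential time hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) by the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Theorem 5.1.** *Let $W$ be given by (1.1), and put $a=3+2/(d-1)$. There are constants $c,C>0$ such that the following hold.*

*(i) For all $N\ge3$ and $\varepsilon\in[\rho_N,1]$, some proper learner has regret at most $C\varepsilon$ on $\mathcal P_d$ and runs in time $N^C\exp(C\varepsilon^{-1/a})$.*

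*(ii) Under Assumption 5.1, there are arbitrarily small $\varepsilon$ for which no learner has regret at most $\varepsilon$ on $\mathcal P_d$ and runs in time $\exp(c\varepsilon^{-1/a})$. This holds for every sample size and includes improper learners.*

**Corollary 5.1.** *For every sufficiently large $b$, some proper learner running in time $N^b$ has regret at most $C(b\log N)^{-a}$ for all large $N$. Under Assumption 5.1, every learner running in time $N^b$ has worst-case regret at least $c(b\log N)^{-a}$ for infinitely many $N$. The constants do not depend on $b$.*

With two covariates, $a=5$. The exponent can be read off the algorithm. With $O(n)$ enumerated bits, it locates the policy boundary to within $n^{-1}$. Sampling near the boundary improves the approximation of $S_\pi$ by a factor $n^{-1/2}$, and a net in the outcome variable improves it by a further $n^{-1}$. Linearizing the criterion then squares the error $n^{-5/2}$.

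## 6 Conclusion

For rank-dependent and U-statistic welfare over monotone rules in two covariates, the criteria with finitely many intermediate parameters are exactly the tractable ones. Replacing the Gini coefficient by $M$ quantiles therefore changes what can be computed, and $M$ enters the exponent of the running time.

Three questions remain open. The first is whether Theorem 3.1 extends to three covariates. The second is whether Theorem 4.3 has a global version for all smooth criteria. The third is how the exponent in Theorem 5.1 changes under smoothness in the covariates.

# Appendix

*Notation.* The constants $c$ and $C$ may change between lines, and $\lesssim$ hides such a constant. $P_N$ is the empirical measure. For functions of $y$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. Our learners do real arithmetic to precision $N^{-C}$, which adds $O(1/N)$ to their regret.

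For $m$ a power of two, $\Pi^{(m)}$ is the set of monotone policies that are constant on the cells of the grid of mesh $1/m$. The policy $\pi^{[m]}\in\Pi^{(m)}$ treats the cells that $\pi$ treats entirely. Finally, $m_N$ is the largest power of two not exceeding $N^{1/d}$.

## A Some useful lemmas

**Lemma A.1.** *(a) We have $|\Pi^{(m)}|\le4^{m^{d-1}}$. For $\pi\in\Pi_d$, the set $\{\pi\ne\pi^{[m]}\}$ lies in a union $\Lambda(\pi^{[m]})$ of cells untreated by $\pi^{[m]}$. This union depends only on $\pi^{[m]}$ and has volume at most $d/m$.*

*(b) Let $\mathcal G$ be a family of $N^{O(1)}$ uniformly bounded functions of $(Y,X,T)$. Under Assumption 2.1,*
$$\mathbb E\max_{g\in\mathcal G}\max_{\pi\in\Pi^{(m_N)}}|(P_N-P)(g\pi)|\lesssim\rho_N.$$

*Proof.* (a) Each of the $m^{d-2}$ two-dimensional sections is described by one of at most $4^m$ lattice paths. This gives the count and a way to enumerate the class. Next, arrange the cells in at most $dm^{d-1}$ lines of direction $(1,\dots,1)$. If $\pi$ treats a point of a cell, it treats all of every earlier cell on that line. So we may take for $\Lambda$ the first cell untreated by $\pi^{[m]}$ on each line.

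(b) Write $\pi=\pi^{[1]}+\sum_j(\pi^{[2^j]}-\pi^{[2^{j-1}]})$. The $j$th increment is determined by $\pi^{[2^j]}$ and is nonzero with probability $O(2^{-j})$. For fixed $g$, Bernstein's maximal inequality bounds its contribution by
$$C\big\{(2^{j(d-2)}/N)^{1/2}+2^{j(d-1)}/N\big\}.$$
The sum over $2^j\le m_N$ is $O(\rho_N)$. The bounded differences inequality and a union bound over $\mathcal G$ add $O(\sqrt{\log N/N})$. ∎

Fix $q\ge1$ and $\sigma\in\{-1,1\}$. A *$(q,\sigma)$-program of size $R$* is a function
$$Q(z)=c^\top z+\sigma\|Az\|^2,\qquad c\in\mathbb Z^V,\quad A=(a_1,\dots,a_V)\in\mathbb Z^{q\times V},$$
in which $V$ and all entries are at most $R$ in absolute value. We ignore known additive constants.

**Lemma A.2.** *Fix $q\ge2$ and $\sigma$. Deciding 3-colorability of a graph with $n$ vertices and edges in total reduces to maximizing a $(q,\sigma)$-program over $\{0,1\}^V$. The size of the program and the time of the reduction are $O(2^{Cn/q})$, where $C$ is absolute.*

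*Proof.* Let $\sigma=-1$. Colorability is the solvability, in binary variables, of
$$z_{u1}+z_{u2}+z_{u3}=1,\qquad z_{ui}+z_{vi}+z_{ei}=1,$$
for all vertices $u$, edges $e=uv$ and colors $i$. Split these equations into $q$ groups of at most $\lceil3n/q\rceil$. Within each group, add the equations with weights $1,4,4^2,\dots$. Each left side lies in $\{0,1,2,3\}$, so the resulting system $Az=t$ is equivalent to the original one. Take $Q(z)=-\|Az-t\|^2$.

Let $\sigma=1$. Split the vertices into $q$ groups of at most $\lceil n/q\rceil$. Give the proper colorings of all the groups distinct positive labels $u\le K=q3^{\lceil n/q\rceil}$, and encode $u$ as $u+(2K+1)u^2$. These codes form a Sidon set: a sum of two codes determines $u+u'$ and $u^2+u'^2$, and hence $\{u,u'\}$.

We attach a finite set $\mathcal C_\ell$ of integers to each of the following linear forms $\ell$ on $\mathbb R^q$:

- to $y_i$, the codes of group $i$;
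- to $y_i+y_j$ with $i<j$, the sums of codes of compatible colorings of groups $i$ and $j$;
- to $y_i-y_j$ with $i<j$, all differences between a code of group $i$ and a code of group $j$.

If one of these sets is empty, the graph is not colorable. Otherwise it is colorable exactly when
$$\Phi(y)=-\sum_\ell\operatorname{dist}(\ell(y),\mathcal C_\ell)^2$$
has maximum zero. For $\mathcal C=\{t_1<\dots<t_k\}$,
$$t^2-\operatorname{dist}(t,\mathcal C)^2=2t_1t-t_1^2+\sum_{i<k}\max_{z_i\in\{0,1\}}z_i\big\{2(t_{i+1}-t_i)t-t_{i+1}^2+t_i^2\big\}.$$
Also $\sum_\ell\ell(y)^2=(2q-1)\|y\|^2$. Hence, for suitable integer coefficients,
$$\Phi(y)=\max_z\big\{2(a_0+Az)^\top y+c_0+c^\top z\big\}-(2q-1)\|y\|^2.$$
Maximizing over $y$ first gives
$$(2q-1)\max_y\Phi(y)=\max_z\big\{\|a_0+Az\|^2+(2q-1)(c_0+c^\top z)\big\}.$$
The right side is a $(q,1)$-program of size $O(K^6)$. ∎

The next lemma turns a program into an experiment. A monotone boundary can cut through a group of individuals, which would relax the binary constraint on $z$. The construction makes such cuts costly.

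**Lemma A.3.** *Suppose a slice with parameters $(\theta_0,\theta)\in\mathbb R\times\mathbb R^q$ satisfies*
$$w(\theta_0,\theta)=w(0)+\theta_0+\sigma\|\theta\|^2+O(\theta_0^2+|\theta_0|\|\theta\|+\|\theta\|^3). \tag{A.1}$$
*Consider inputs consisting of a $(q,\sigma)$-program $Q$ of size $R$ and points $p_1,\dots,p_V\in\{1,\dots,V\}^d$, no two of which agree in any coordinate. Write $u\prec v$ if $p_u<p_v$ coordinatewise, and let*
$$Q^*=\max\{Q(z):z\in\{0,1\}^V,\ z_u\ge z_v\text{ whenever }u\prec v\}.$$
*A proper $(b,\gamma)$-learner for the restricted model in Theorem 4.1 yields circuits of size $O(R^{Cb/\gamma})$ that compute $Q^*$, with $C=C(d,s)$. If $\sigma=1$ and no two points are comparable, the learner need not be proper.*

*Proof.* We may assume that $R$ is large.

**Step 1: Penalizing cuts.** Let $B_v$ be the open cell with index $p_v$ in the grid of mesh $1/V$. If $u\prec v$, every point of $B_u$ lies below every point of $B_v$. For any other ordered pair $u\ne v$, no point of $B_u$ lies below a point of $B_v$.

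Let $\omega_v$ be the product probability density on $B_v$ whose factors are rescalings of $\{t(1-t)\}^{s+1}$. Let $G_{vk}$ be its marginal distribution functions, and put $\ell_v(x)=\sum_k\{2G_{vk}(x_k)-1\}$. For a policy $\pi$, define
$$z_v=\int\pi\omega_v,\qquad \chi_v=\int\pi\omega_v\ell_v.$$

Suppose $\pi\in\Pi_d$, and draw $x$ from $\omega_v$. Given the coordinates other than $x_k$, we have $\pi=1\{G_{vk}(x_k)\le t\}$ almost surely for some $t$. Since $G_{vk}(x_k)$ is uniform,
$$\mathbb E[\pi\,(2G_{vk}-1)\mid x_{-k}]=t^2-t=-\operatorname{Var}(\pi\mid x_{-k}).$$
Taking expectations, summing over $k$ and applying the Efron–Stein inequality gives
$$\chi_v\le-z_v(1-z_v). \tag{A.2}$$

Put $\lambda=qR^2$ if $\sigma=-1$, and $\lambda=0$ if $\sigma=1$. Define $I(\pi)=Q(z)+\lambda\sum_v\chi_v$. Let the $Z_v$ be independent Bernoulli variables with means $z_v$. If $u\prec v$ and $z_v>0$, then $z_u=1$, so $Z$ is almost surely feasible. By (A.2),
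$$I(\pi)\le Q(z)+\sigma\sum_v\|a_v\|^2z_v(1-z_v)=\mathbb E[Q(Z)]\le Q^*. \tag{A.3}$$
If $\sigma=1$ and the order is trivial, (A.3) holds for every randomized policy. Equality is attained in $\Pi_d$: take an optimal $z$, and treat every point that lies below some point of a cell with $z_v=1$.

**Step 2: The experiment.** Let $X$ be uniform, and give $Y^*(0)$ the density $f_0$. Given $X=x$, let $Y^*(1)$ have the density in the slice with parameters
$$\theta_0(x)=\eta^2\sum_v\omega_v(x)\{c_v+\lambda\ell_v(x)\},\qquad \theta(x)=\eta\sum_v\omega_v(x)a_v,$$
where $\eta=R^{-(d+s+7)}$. These functions and their derivatives up to order $s$ tend to zero uniformly as $R\to\infty$. So the experiment lies in the restricted model.

The slice is affine, so $f_\pi$ has parameters $\eta^2(c^\top z+\lambda\sum_v\chi_v)=O(\eta^2R^3)$ and $\eta Az=O(\eta R^2)$. By (A.1), uniformly over all policies,
$$W(\pi)=w(0)+\eta^2I(\pi)+O(\eta^3R^6).$$
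The remainder is $o(\eta^2)$. With $N=\lceil(R/\eta^2)^{1/\gamma}\rceil$, the learner's regret is also $o(\eta^2)$. Hence $\mathbb E[Q^*-I(\hat\pi)]=o(1)$. By (A.3) and Markov's inequality, $|Q^*-I(\hat\pi)|\le1/8$ with probability tending to one.

**Step 3: Simulation.** The quantity $I(\hat\pi)$ is a quadratic, with coefficients $R^{O(1)}$, in $2V$ integrals of $\hat\pi$ against explicit functions of size $O(R^d)$. Running $\hat\pi$ at $R^{O(1)}$ random points estimates it within $1/8$ with high probability. Rounding the estimate gives the integer $Q^*$.

It remains to generate the sample. The density of an observation is $O(1)$-Lipschitz in $(x,y)$. Replace it by a rational step function on a dyadic grid with mesh of order $N^{-2}$. This changes the law of the sample by $O(1/N)$ in total variation. The required $O(N^2)$ values of $f_0$ and the $\psi_j$ are built into the circuit. Cells are drawn by rejection sampling, and all further digits are fair coin flips.

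The total cost is $O(R^{Cb/\gamma})$. The standard conversion of a bounded-error randomized program to a deterministic circuit changes only $C$. ∎

## B Proof of Theorem 3.1

The scores are bounded, so each set in (3.2) has $O(N^{p+1})$ elements. For each $\beta$ there are $O(m^2)$ sets, each formed from $O(m)$ earlier ones. Since $|B_N|=O(N^{p/2})$, the total cost is $O(N^{3p/2+5/2})$ up to logarithmic factors. By induction, $\bigcup_h\mathcal S_m(h)$ is the set of rounded moment vectors of the policies in $\Pi^{(m)}$. The procedure therefore maximizes the rounded sample version $\hat J$ of $J$ exactly.

Let $\Delta=\max|\hat J-J|$, with the maximum taken over $B_N\times\Pi^{(m)}$. Rounding contributes $O(m/N)$ to $\Delta$. Given the auxiliary sample, Lemma A.1(b) bounds the expected centered error by $C\rho_N$. The conditional bias from arm $t$ is
$$\mathbb E\Big[1\{\pi(X)=t\}\,\frac{\hat e_t-e^*_t}{\hat e_t}\,(\hat\mu_{jt}-\mu^*_{jt})\Big].$$
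By the Cauchy–Schwarz inequality, $\mathbb E\Delta$ obeys the bound in the theorem.

Fix $\pi\in\Pi_2$, and let $\beta\in B_N$ be nearest to $\beta^*(\pi)$. Since the $U_j$ are bounded, Lemma A.1(a) gives $|J(\beta,\pi^{[m]})-J(\beta,\pi)|\lesssim1/m$. Using both sides of (3.1),
$$W(\hat\pi)\ge J(\hat\beta,\hat\pi)\ge J(\beta,\pi^{[m]})-2\Delta\ge W(\pi)-CN^{-1/2}-2\Delta.$$
Take expectations and then the supremum over $\pi$. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* Suppose a slice has $q+1$ eigenvalues of sign $\sigma$, where $q\ge2$. Restrict it to their span, so that $\sigma\nabla^2w$ is positive definite near zero. After a small shift of the base point, $\nabla w(0)\ne0$. Choose one direction in which $w$ has derivative one. Complete it with a basis of the kernel of the derivative that is orthonormal for $\sigma\nabla^2w(0)/2$. In these coordinates (A.1) holds.

Apply Lemmas A.2 and A.3 with the pairwise incomparable points $p_v=(v,V+1-v,v,\dots,v)$. This gives circuits of size $O(2^{Cbn/(\gamma q)})$ for 3-colorability. Assumption 4.1 forces $q\le Cb/(\gamma\delta)$. Since $b/\gamma\ge1$, enlarging $C$ covers indices below three. When $\sigma=1$, properness was not used. ∎

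*Proof of Theorem 4.3.* We show that a smooth criterion with $r<\infty$ has at most $2r$ intermediate parameters locally, on a dense open set. Theorem 4.1 then gives the result. The constant-rank argument is classical in finite dimensions (Hartman and Nirenberg, 1959).

The rank of $D^2\mathcal W$ is at most $2r$ and is lower semicontinuous. It is therefore locally constant on a dense open set. Let it equal $p$ near $f_0$. Let $E_0$ be the kernel of $D^2\mathcal W(f_0)$ in the space of Lipschitz functions with integral zero, and let $\psi_1,\dots,\psi_p$ span a complement. The matrix $H=(D^2\mathcal W(f_0)(\psi_i,\psi_j))$ is nonsingular.

Put $f_\beta=f_0+\sum_j\beta_j\psi_j$ and $G(f)=(D\mathcal W(f)\psi_j)_{j\le p}$. For small $\beta$ and small $k\in E_0$, the implicit function theorem solves $G(f_t+k)=G(f_\beta)$ for $t=t(\beta,k)$, with $t(\beta,0)=\beta$. The map $(\beta,k)\mapsto f_{t(\beta,k)}+k$ is a chart near $f_0$. Write $\beta(f)$ for its first coordinate.

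A vector $v$ tangent to a level set of $\beta(\cdot)$ satisfies $D^2\mathcal W(f)(v,\psi_j)=0$ for all $j$. These equations define a subspace of codimension $p$. It contains the kernel of $D^2\mathcal W(f)$, which also has codimension $p$, so the two coincide. Thus $D\mathcal W$ is constant on each level set, and integrating along that set gives
$$D\mathcal W(f)=D\mathcal W(f_{\beta(f)}),\qquad \mathcal W(f)=\int U_0(y,\beta(f))f(y)\,dy, \tag{C.1}$$
where
$$U_0(y,\beta)=\mathcal W(f_\beta)+\varphi_{f_\beta}(y)-\int\varphi_{f_\beta}f_\beta.$$

Let $U_j=\partial U_0/\partial\beta_j$. Differentiate the second identity in (C.1) and subtract the first. Since $D\beta(f)$ is onto, $\int U_j(y,\beta(f))f(y)\,dy=0$ for $j\ge1$. This proves (i) of Definition 2.1. Moreover,
$$\int U_j(y,\beta)f(y)\,dy=D^2\mathcal W(f_\beta)(\psi_j,f-f_\beta).$$
The Jacobian of this vector in $\beta$ is continuous and equals $-H$ at $(0,f_0)$. Hence (ii) and (iii) hold for $\beta$ in a small box and $f$ in a small closed ball. That ball is closed under mixing, so it contains every $f_\pi$. ∎

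*Proof of Theorem 4.2.* Theorem 4.1 gives (a)⇒(b), and Remark 4.1 gives (c)⇒(b). We prove (b)⇒(d), and then that (d) implies (c) and (a).

**(b)⇒(d), rank-dependent case.** Suppose the distributional derivative $\nu'$ has at least $k$ support points in $(0,1)$. Surround them by disjoint open intervals. In the $j$th interval there is a smooth compactly supported $g_j$ with $\int g_jg_j'\,d\nu\ne0$. Otherwise polarization would give $\int(g\tilde g)'\,d\nu=0$ for all test functions $g,\tilde g$ on that interval. Taking $\tilde g=1$ on the support of $g$ would then show that $\nu'$ vanishes there.

Let $F_\theta(y)=y+g(y)$, where $g=\sum_j\theta_jg_j$. Its inverse is jointly smooth in $(\theta,\alpha)$, so this family is a slice. Uniformly in $\alpha$,
$$F_\theta^{-1}(\alpha)=\alpha-g(\alpha)+g(\alpha)g'(\alpha)+O(\|\theta\|^3). \tag{C.2}$$
The Hessian of $\int F_\theta^{-1}\,d\nu$ is therefore diagonal with $k$ nonzero entries. If the criterion divides by the mean, restrict to $\int g=0$, where the mean is constant. In either case $r\ge k/2-1$.

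So (b) implies that $\nu'$ has finite support. On each complementary interval, $\nu$ is a multiple of Lebesgue measure. This is (d).

**(b)⇒(d), U-statistic case.** The criterion is smooth, and $\beta\mapsto\varphi_{f_\beta}$ is a polynomial whose finitely many coefficients $g_j$ are Lipschitz functions. Let $\psi$ be Lipschitz with $\int\psi=0$ and $\int\psi g_j=0$ for all $j$. By (C.1), which required only $r<\infty$, we have $D\mathcal W(f)\psi=0$ on an open set. This expression is a polynomial in $f$, so it vanishes for all Lipschitz $f$ with integral one.

Thus $\mathcal W$ depends only on the means $\int g_jf$. Restricting to a finite-dimensional complement of these directions $\psi$ shows that it is a polynomial in those means. Continuity in $L^1$ extends the identity to $\mathcal D$.

**(d)⇒(c) and (a).** In the U-statistic case, take $U_j=g_j(y)-\beta_j$, and let $U_0$ be the polynomial evaluated at $\beta$.

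In the rank-dependent case, $\int F^{-1}\,d\nu$ is a linear combination of the mean, the quantiles $\beta_j^*=F^{-1}(\alpha_j)$ at the $k$ special points, and the integrals
$$\int_0^{\alpha_j}F^{-1}=\mathbb E[\alpha_j\beta_j^*-(\beta_j^*-Y)_+].$$
Take $U_j=\alpha_j-1\{y\le\beta_j\}$ with $\beta_j\in[0,1]$, and $U_{k+1}=y-\beta_{k+1}$ with $\beta_{k+1}\in[1/4,1]$. The bounds $1/2\le f\le2$ give Definition 2.1 with $p=k+1$.

In both cases the scores can be evaluated from a table of $O(N)$ entries, so Theorem 3.1 gives (a). Finally, the bounds $p\le k+1$ and $r\ge k/2-1$ give the statement about exponents, by Theorem 3.1 and by Theorem 4.1 with $\gamma=1/3$. ∎

*Proof of Proposition 4.1.* After rescaling, the hypothesis gives (A.1) with $q=1$ and $\sigma=-1$. It is NP-complete to decide whether a bipartite graph with $n$ vertices on each side contains $K_{k,k}$ (Garey and Johnson, 1979, problem GT24).

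Represent left vertex $i$, right vertex $j$ and edge $ij$ by
$$(i,n+1-i,0,0),\qquad(0,0,j,n+1-j),\qquad(i,n+1-i,j,n+1-j).$$
Replace each coordinate by its rank, breaking ties with vertices before edges. If $d>4$, repeat the first coordinate. The only comparable pairs are then a vertex and an incident edge, with the vertex below. Take
$$Q(z)=\sum_{\text{edges}}z_e-(n+1)^2\Big(\sum_{\text{vertices}}z_u-2k\Big)^2.$$
Then $Q^*$ is the largest number of edges spanned by $2k$ vertices. It equals $k^2$ exactly when the graph contains $K_{k,k}$. By Lemma A.3, tractability would give polynomial-size circuits for an NP-complete problem, contradicting Assumption 4.1. ∎

*Details for the examples.* In Example 4.1, choose $g_j$ supported near $\alpha_j$, with $\int g_j=0$ and with $g_j(\alpha_j)g_j'(\alpha_j)$ of the same sign as $\nu(\{\alpha_j\})$. By (C.2), $r_+\ge M$.

In Example 4.2, choose $g$ with $g(0.9)=0.9$, $g(0.5)=0.5$, $g'(0.9)=1$ and $g'(0.5)=0$. Along $F_\theta(y)=y+\theta g(y)$, the criterion is $-1.8-1.8\theta^2+O(|\theta|^3)$. A second direction that moves only the median has nonzero derivative.

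## D Proofs for Section 5

*Proof of Theorem 5.1(i).* Write $H(\pi)=W(\pi)+1=\|S_\pi\|^2/\langle S_\pi,1\rangle$. This lies in $[0,1]$, and its denominator is at least $1/4$. For any bounded function $g$ of $x$, define
$$\hat S_g(y)=\frac2N\sum_i\big\{T_ig(X_i)+(1-T_i)(1-g(X_i))\big\}1\{Y_i>y\},\qquad S_g=\mathbb E\hat S_g.$$
For policies, $\hat S_\pi$ is monotone in $y$ and $S_\pi$ is 2-Lipschitz. Lemma A.1(b), applied at the thresholds $y=j/N$, therefore gives
$$\mathbb E\Delta\lesssim\rho_N,\qquad \Delta=\max_{\pi\in\Pi^{(m_N)}}\|\hat S_\pi-S_\pi\|_\infty\le2. \tag{D.1}$$
Let $\pi^*$ maximize $H$ over $\Pi^{(m_N)}$. By Lemma A.1(a), it suffices to compete with $\pi^*$.

**Step 1: A list of guesses for $S_{\pi^*}$.** Let $m$ and $m'$ be the largest powers of two not exceeding $\varepsilon^{-1/(3d-1)}$ and $\varepsilon^{-1/2}$, respectively. Put $n=m^{d-1}$ and $K=4A_Xd/(m\sqrt n)$. Then
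$$m\le m'\le m_N,\qquad n\le\varepsilon^{-1/a},\qquad (K/n)^2\lesssim m^{-(3d-1)}\lesssim\varepsilon,\qquad m'^d/N\le N^{-1/2}\le\varepsilon.$$

Let $\mathcal H$ consist of the step functions on $n$ equal intervals with values $k_iK/n$, where the $k_i$ are integers, $k_0=0$ and $\sum_i|k_i-k_{i-1}|\le2n$. Then $|\mathcal H|\le2^n\binom{3n}{n}\le16^n$.

Every absolutely continuous $h$ with $h(0)=0$ and $\|h'\|\le K$ is within $2K/n$ of $\mathcal H$ in $L^2$. To see this, round $h$ at the left endpoints of the intervals. The integer increments have absolute sum at most $n\|h'\|_1/K+n\le2n$. By the Cauchy–Schwarz inequality, replacing $h$ by its left-endpoint values costs at most $K/n$, and rounding costs at most $K/(2n)$.

We now combine Maurey's sampling argument (Pisier, 1981) with exhaustive labeling of the sample, as in Arora, Karger and Karpinski (1999). For each $\pi^\circ\in\Pi^{(m)}$, let $n_\Lambda$ be the number of cells of mesh $1/m'$ in $\Lambda(\pi^\circ)$. Draw $n$ of these cells, $v_1,\dots,v_n$, uniformly with replacement. For every $z\in\{0,1\}^n$ and $h\in\mathcal H$, add to the list
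$$\xi=\hat S_g+h,\qquad g=\pi^\circ+\frac{n_\Lambda}{n}\sum_iz_i1_{v_i}.$$
If $n_\Lambda=0$, take $g=\pi^\circ$. Repeat this construction in $N$ independent rounds. The list has at most $N\cdot128^n$ elements.

**Step 2: One guess is accurate.** Take $\pi^\circ=(\pi^*)^{[m]}$, $\bar\pi=(\pi^*)^{[m']}$ and $z_i=\bar\pi(v_i)$. Define
$$D_v(y)=\mathbb E\big[1\{X\in v\}\big(1\{Y^*(1)>y\}-1\{Y^*(0)>y\}\big)\big].$$
Then
$$S_{\bar\pi}-S_g=\sum_{v\subset\Lambda(\pi^\circ)}\bar\pi(v)D_v-\frac1n\sum_in_\Lambda\bar\pi(v_i)D_{v_i}.$$
This is a centered average of $n$ independent functions, and it vanishes at zero. Moreover, $|n_\Lambda D_v'|\le2A_Xn_\Lambda m'^{-d}\le2A_Xd/m$. Its derivative therefore has expected squared norm at most $K^2/4$.

By Markov's inequality, each round gives $\|(S_{\bar\pi}-S_g)'\|\le K$ with probability at least $3/4$. The event that all rounds fail adds at most $4^{-N}$ to the regret. Otherwise, fix the first successful round. Its function $g$ is independent of the data.

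Since $0\le g\le2m'^d$ and $\int g\le2$, we have $\mathbb E[g(X)^2]\lesssim m'^d$. Hence $\mathbb E\|\hat S_g-S_g\|^2\lesssim m'^d/N\le\varepsilon$. Also $\|S_{\pi^*}-S_{\bar\pi}\|\lesssim1/m'\lesssim\sqrt\varepsilon$. Combining these bounds with the net $\mathcal H$, we find a listed $\xi$ such that
$$\zeta=\|\xi-S_{\pi^*}\|\quad\text{satisfies}\quad\mathbb E\zeta^2\lesssim\varepsilon. \tag{D.2}$$

**Step 3: Linear problems.** For each listed $\xi$ and each $\lambda\in\{0,1/N,\dots,1\}$, maximize $\langle\hat S_\pi,2\xi-\lambda\rangle$ over $\Pi^{(m_N)}$. This is a maximum-weight closure problem on at most $N$ cells, which a minimum cut solves in polynomial time (Picard, 1976). Among the solutions, output one that maximizes
$$\|\hat S_\pi\|^2\big/\max\{\langle\hat S_\pi,1\rangle,1/4\}.$$
This ratio is within $C\Delta$ of $H(\pi)$. The total time is $N^Ce^{Cn}$.

Take $\xi$ from (D.2), and take $\lambda$ with $H(\pi^*)-1/N\le\lambda\le H(\pi^*)$. Let $\pi'$ be the corresponding solution. Since $\|2\xi-\lambda\|\le3+2\zeta$,
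$$\begin{aligned}
\langle S_{\pi'},1\rangle\{H(\pi')-\lambda\}
&\ge\langle S_{\pi'},2\xi-\lambda\rangle-\|\xi\|^2\\
&\ge\langle S_{\pi^*},2\xi-\lambda\rangle-\|\xi\|^2-2\Delta(3+2\zeta)\\
&=\langle S_{\pi^*},1\rangle\{H(\pi^*)-\lambda\}-\zeta^2-2\Delta(3+2\zeta).
\end{aligned}$$
Thus $H(\pi')\ge H(\pi^*)-1/N-C(\zeta^2+\Delta)$. The final selection loses at most $C\Delta$ more. Now apply (D.1) and (D.2). ∎

*Proof of Theorem 5.1(ii).* Take a graph with $n$ vertices and degree at most $D$. Number its edges $e=1,2,\dots$, and let $\mathrm{OPT}$ be the size of its maximum cut.

**Step 1: Vertices as cells.** Let $m=\lceil n^{1/(d-1)}\rceil$. Use the coarsest dyadic grid with at least $dm$ cells per side, indexed from zero. Consider the cells whose first $d-1$ indices are below $m$ and whose indices sum to $(d-1)(m-1)$. There are $m^{d-1}\ge n$ of them. Assign one to each vertex.

Each cell has volume $\mu\asymp n^{-d/(d-1)}$. A monotone policy can treat any subset of these cells and leave the others untreated, by also treating all cells with a smaller index sum.

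**Step 2: Edges as frequencies.** Put
$$g_e(y)=\cos\{2\pi(2e-1)y\}-\cos(4\pi ey),$$
where $\pi$ inside a cosine is the usual constant. These functions are orthonormal, vanish at $0$ and $1$, and are orthogonal to $1$ and $y$. They satisfy $|g_e'|\le26Dn$.

Orient the edges. Let $o_{ve}$ equal $1$ at one endpoint of $e$ and $-1$ at the other. Let $X$ be uniform. In the cell of vertex $v$, give $Y^*(t)$ the survival function
$$1-y+(2t-1)\eta\sum_{e\ni v}o_{ve}g_e(y),\qquad\eta=\frac1{52D^2n}.$$
Elsewhere, let both outcomes be uniform. All conditional densities lie in $[1/2,3/2]$.

Suppose a policy treats a fraction $z_v$ of the cell of $v$. Then
$$S_\pi(y)=1-y+2\mu\eta\sum_{e=uv}(z_u-z_v)g_e(y),$$
and orthogonality gives the exact formula
$$W(\pi)=-\frac13+8\mu^2\eta^2\sum_{e=uv}(z_u-z_v)^2. \tag{D.3}$$

**Step 3: Reading off a cut.** Run the learned policy at an independent uniform point in each vertex's cell. The resulting cut has expected size
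$$\sum_{uv}\{z_u(1-z_v)+z_v(1-z_u)\}\ge\sum_{uv}(z_u-z_v)^2.$$
By Step 1, some monotone policy makes the sum in (D.3) equal to $\mathrm{OPT}$. Set
$$\varepsilon_n=2\mu^2\eta^2\delta n\asymp n^{-2d/(d-1)-1}=n^{-a}.$$
Regret at most $\varepsilon_n$ then gives an expected cut of at least $\mathrm{OPT}-\delta n/4$. By Markov's inequality, the cut is within $\delta n$ of $\mathrm{OPT}$ with probability at least $3/4$.

A learner running in time $\tau$ reads at most $\tau$ observations. As in Lemma A.3, these can be simulated in time polynomial in $n$ and $\tau$. If the claim failed for a given $c$, we would obtain circuits of size $n^Ce^{Ccn}$ that approximate the maximum cut within $\delta n$ for all large $n$. For small $c$, this contradicts Assumption 5.1. ∎

*Proof of Corollary 5.1.* For the upper bound, use Theorem 5.1(i) with $b\ge2C$ and $\varepsilon=\{2C/(b\log N)\}^a$.

For the lower bound, suppose the regret is at most $c'(b\log N)^{-a}$ for all large $N$. Given a small $\varepsilon$, choose $N=\lfloor\exp(c\varepsilon^{-1/a}/b)\rfloor$, with $c$ from Theorem 5.1(ii). The time is at most $\exp(c\varepsilon^{-1/a})$, and the regret is at most $c'(2/c)^a\varepsilon$. This is a contradiction when $c'\le(c/2)^a$. ∎
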